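\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\vep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{\bf Limits of Efficiency for Sequential Estimation by the Sample Mean in One-Parameter Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequential interval of prescribed precision around the sample mean is customarily called efficient if its expected sample size is asymptotic to the fixed sample size needed when the variance is known. We show how far this benchmark can be lowered by changing only the stopping rule. For a smooth one-parameter family, as the margin of error $\vep$ tends to zero, the least expected sample size at almost every parameter value is given by an optimal stopping problem for Brownian motion. It equals the benchmark throughout the family only for natural exponential families. However large the variance, it exceeds the sample size of an efficient estimator by at most a factor depending on the confidence level. We evaluate it at high confidence and find its counterpart for geometrically growing stages. For non-smooth location families the order $\vep^{-2}$ can fall to $\vep^{-2/3}$ and, under a bounded density condition, no further.
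\end{abstract}

\tableofcontents

\section{Introduction}

In simulation, learning and measurement, a mean is commonly estimated by averaging observations until a prescribed precision is reached. Since Chow and Robbins \cite{CR}, such a procedure has been judged by comparing its expected sample size with the fixed size $\cN$ that would suffice if the variance were known; see \cite{WK} for a recent review. Chen \cite{Chen} attains $\cN$ for a wide class of error criteria by the inclusion principle, which stops when a confidence interval fits inside a target interval around the sample mean. In most of his schemes the distribution is determined by its mean. He describes the resulting efficiency as best possible, but no lower bound over stopping rules is given.

The optimality results known to us concern models in which the sample mean is already efficient, or they change the estimator. Stein and Wald \cite{SW} proved that a fixed sample size is minimax for a normal mean with known variance. Woodroofe \cite{Wo} bounded the regret of the stopped sample mean under quadratic loss. Yaacoub, Moustakides and Mei \cite{YMM} solved a Bayesian version for Bernoulli trials, and Deep, Bassamboo and Juneja \cite{DBJ} bounded interval widths as the error probability vanishes. Khan \cite{Khan} and Grambsch \cite{Gr} center the interval at the maximum likelihood estimator.

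We keep Chen's estimator and intervals and optimize over all stopping rules. Write $1/(1+a^2)$ for the Cram\'er--Rao efficiency of the sample mean, and $z$ for the two-sided normal quantile at confidence level $1-\delta$. For smooth families we find the exact asymptotic optimum, with a lower bound at almost every mean and a matching construction. In units in which an efficient estimator needs $z^2$ observations, the orders of magnitude for small $\delta$ are as follows.
\begin{center}
\begin{tabular}{ll}
the benchmark $\cN$ & $(1+a^2)z^2$\\
best rule on geometric stages, with first stage $t_1$ & $t_1+z^2+a^2$\\
best fully sequential rule & $z^2+\min\{az,\;z^2/\delta\}$
\end{tabular}
\end{center}
The last quantity is bounded in $a$. Without smoothness the gain can be a power of the margin of error. We give families satisfying Chen's hypotheses for which the optimal order is $\vep^{-p}$, for every $p\in[2/3,2)$.

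The gain has a simple source. The error of the sample mean is the error of an efficient estimator plus an observable term, and one can wait until that term is small. Rerandomization \cite{MR} and rejective sampling \cite{Fu} improve an unadjusted average in the same spirit, by redrawing an assignment or a sample. Here every observation is kept and paid for, and the problem is to find the price of waiting. Our lower bound uses Le Cam's device of averaging over the parameter \cite[Section 8.6]{vdV}. Its case $a=0$ is the asymptotic form of the Stein--Wald theorem that one would expect. The new content is the case $a>0$ and the non-smooth case.

Section 2 sets up the problem. Sections 3 and 4 state the results for fully sequential and multistage sampling, and Section 5 comments on their scope. The proofs occupy the appendices.

We write $\Pr_\mu$ and $\E_\mu$ when the mean is $\mu$. The standard normal distribution function is $\Phi$, and $\overline\Phi=1-\Phi$. The letter $\xi$ denotes a standard normal variable and $W$ a standard Brownian motion. We take $\delta\in(0,1)$, $z=\Phi^{-1}(1-\delta/2)$ and $\beta=\E|\xi|=\sqrt{2/\pi}$. ``Almost every $\mu$'' refers to Lebesgue measure.

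\section{Formulation of the Problem}

Let $X_1,X_2,\ldots$ be i.i.d. Their law $P_\mu$ is determined by its mean $\mu$, which ranges over an open interval $\Theta$, and has variance $\nu(\mu)\in(0,\infty)$. Let $Y_n$ be the mean of the first $n$ observations. As in \cite{Chen}, the precision requirement is given by continuous functions $\mathscr L(y,\vep)\le y\le\mathscr U(y,\vep)$ with
\[
\lim_{y\to\mu,\ \vep\downarrow0}\frac{y-\mathscr L(y,\vep)}{\vep}
=\lim_{y\to\mu,\ \vep\downarrow0}\frac{\mathscr U(y,\vep)-y}{\vep}=\kappa(\mu),\qquad\mu\in\Theta,
\]
where $\kappa$ is positive and continuous. Put $A_\vep(\mu)=\{y:\mathscr L(y,\vep)<\mu<\mathscr U(y,\vep)\}$. We also assume that $A_\vep(\mu)$ shrinks to $\mu$, that is, $\sup_{y\in A_\vep(\mu)}|y-\mu|\to0$. This holds for all four absolute, relative and mixed error criteria listed in \cite{Chen}. For each $\eta\in(0,1)$ and small $\vep$ we then have
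\begin{equation}\label{sandwich}
\{y:|y-\mu|\le(1-\eta)\kappa(\mu)\vep\}\subseteq A_\vep(\mu)\subseteq\{y:|y-\mu|\le(1+\eta)\kappa(\mu)\vep\},
\end{equation}
and the first inclusion holds uniformly on compact subsets of $\Theta$.

A \emph{scheme} assigns to each $\vep$ an almost surely finite stopping time $\bn\ge1$, possibly randomized. It reports $\bI=(\mathscr L(Y_\bn,\vep),\mathscr U(Y_\bn,\vep))$. We call it \emph{valid} if
\[
\liminf_{\vep\downarrow0}{\Pr}_\mu\{\mu\in\bI\}\ge1-\delta\qquad\text{for every }\mu\in\Theta.
\]
By Theorems 1--4 of \cite{Chen}, the fully sequential schemes there are valid and satisfy $\E_\mu\bn\sim\cN$, where $\cN=\nu z^2/(\kappa\vep)^2$.

The family is called \emph{regular} if the following two conditions hold.

(R1) The laws $P_\mu$ have densities $p_\mu$ with respect to a $\sigma$-finite measure, and $\mu\mapsto\sqrt{p_\mu}$ is continuously differentiable in $L^2$, with derivative $\frac12s_\mu\sqrt{p_\mu}$.

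(R2) The variance $\nu$ is continuous.

Here $s_\mu$ is the score and $I(\mu)=\E_\mu s_\mu^2(X_1)$ is the Fisher information. Lemma \ref{cov} below gives $\nu I\ge1$. Define
\[
a(\mu)=\sqrt{\nu(\mu)I(\mu)-1},\qquad J(\mu)=I(\mu)\kappa^2(\mu),
\]
so that $J\vep^2\cN=(1+a^2)z^2$. We ask how small $J\vep^2\E_\mu\bn$ can be for a valid scheme.

\section{Fully Sequential Sampling}

We first identify the optimum for regular families, then evaluate it, and finally drop regularity.

\subsection{Least Expected Sample Size in Regular Families}

Define the bounded continuous function
\[
G(t,u)=\Pr\{|\sqrt t\,\xi+u|<t\},\qquad t\ge0,\ u\in\R.
\]
For $a\ge0$ and a closed unbounded set $\cT\subseteq[0,\infty)$, put
\begin{equation}\label{defV}
V_\cT(a,\delta)=\inf\{\E T:\ T\in\cT\text{ a.s.},\ \E G(T,U_T)\ge1-\delta\}.
\end{equation}
The infimum runs over filtered spaces carrying a stopping time $T$ and a Brownian motion $U$ with $U_0=0$ and variance $a^2$ per unit time. In particular, randomization is allowed. We write $V$ when $\cT=[0,\infty)$.

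\begin{theorem}\label{main}
Let the family be regular.

(i) Every valid scheme satisfies
\[
\limsup_{\vep\downarrow0}J(\mu)\vep^2\,\E_\mu\bn\ge V(a(\mu),\delta)\qquad\text{for almost every }\mu\in\Theta.
\]

(ii) Some nonrandomized valid scheme satisfies
\[
\limsup_{\vep\downarrow0}J(\mu)\vep^2\,\E_\mu\bn\le V(a(\mu),\delta)\qquad\text{for every }\mu\in\Theta.
\]
For each compact $K\subset\Theta$, this scheme has $\inf_{\mu\in K}\Pr_\mu\{\mu\in\bI\}\ge1-\delta$ for all small $\vep$.
\end{theorem}

The proof is in Appendix \ref{appB}. The exceptional null set is the usual allowance for superefficiency.

\subsection{Evaluation of the Optimum}

For $b\ge0$ and $u\ge0$, define
\[
\tau(b)=\inf\{s\ge1:\ b|W_s|\le s-\sqrt s\},\qquad f(b)=\E\tau(b),\qquad \psi(u)=1-u\ln(1+1/u),
\]
with $\psi(0)=1$. We shall see that $1+\beta b\le f(b)\le1+2\beta b$, that $f(b)\sim\beta b$ as $b\to\infty$, and that $\frac12\le(1+u)\psi(u)\le1$.

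\begin{theorem}\label{value}
(i) $V(0,\delta)=z^2$, and $z^2\le V(a,\delta)<(1+a^2)z^2$ for every $a>0$.

(ii) For all $a$ and $\delta$,
\[
V(a,\delta)\le z^2f(a/z)\le z^2+2\beta az,\qquad
V(a,\delta)\le\Big(1+\frac4{\pi\delta}\Big)\Big[\Phi^{-1}\Big(1-\frac\delta4\Big)\Big]^2 .
\]

(iii) As $\delta\downarrow0$, uniformly over $a\in[0,\infty)$,
\[
V(a,\delta)=(1+o(1))\;z^2\,f\Big(\frac az\Big)\,\psi\Big(\frac{a\delta}{2\beta z}\Big).
\]
\end{theorem}

\begin{corollary}\label{nef}
In a regular natural exponential family, every valid scheme has $\limsup_{\vep\downarrow0}\E_\mu\bn/\cN\ge1$ for almost every $\mu$. In every other regular family, some valid scheme has $\limsup_{\vep\downarrow0}\E_\mu\bn/\cN\le1$ everywhere, with strict inequality on a nonempty open set.
\end{corollary}

Both are proved in Appendix \ref{appC}. The first half of the corollary also applies to distribution-free schemes. A scheme valid for all bounded laws needs $\cN$ observations, in the above sense, at almost every exponential tilt of any nondegenerate bounded law.

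The time $z^2\tau(a/z)$ is the first $t>0$ with $|U_t|+z\sqrt t\le t$. It is the Brownian form of the inclusion principle when the controlling interval is centered at an efficient estimator and the target interval at the sample mean. By part (iii), it is asymptotically optimal in (\ref{defV}) as $\delta\downarrow0$, provided $a\delta/z\to0$. The factor $\psi$ is the further saving obtained by spending the error probability on abandoning very long waits.

For an example, take $X_1=\mu\exp(\sigma\xi-\sigma^2/2)$ with $\sigma$ known, relative precision $\kappa(\mu)=\mu$, and $\delta=0.05$. Then $J=\sigma^{-2}$ and $\vep^2\cN\approx3.84(e^{\sigma^2}-1)$, whereas the optimal scheme has $\limsup\vep^2\E_\mu\bn\le133\,\sigma^2$. For $\sigma=3$ the benchmark exceeds $31000$, while the first bound in (ii) gives less than $880$.

\subsection{Beyond Regular Families}

We say that condition (D) holds at $\mu$ if $X_1+\cdots+X_k$ has a bounded Lebesgue density under $P_\mu$ for some $k$.

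\begin{theorem}\label{irreg}
(i) If (D) holds at $\mu$, every valid scheme has $\liminf_{\vep\downarrow0}\vep^{2/3}\E_\mu\bn>0$.

(ii) Consider a location family satisfying (D), with $\bI=(Y_\bn-\vep,Y_\bn+\vep)$. Suppose that an estimator $\widehat\theta$ based on $m_\vep=o(\vep^{-2})$ observations has $\Pr_\mu\{|\widehat\theta-\mu|>\vep/2\}\le\delta/2$ for all $\mu$. Then there are a scheme and a constant $C$ such that, for all small $\vep$,
\[
\bn\le C\max\{m_\vep,\vep^{-2/3}\},\qquad\inf_\mu{\Pr}_\mu\{\mu\in\bI\}\ge1-\delta .
\]
\end{theorem}

\begin{corollary}\label{gamma}
Let $X_1=\mu-\alpha+\Gamma$ with $\mu\in\R$, where $\Gamma$ is a gamma variable with unit scale and known shape $\alpha\in(0,2)$. Let $\bI=(Y_\bn-\vep,Y_\bn+\vep)$ and $p=\max\{\alpha,2/3\}$. Some valid scheme has $\bn=O(\vep^{-p})$, and every valid scheme has $\limsup_{\vep\downarrow0}\vep^p\E_\mu\bn>0$ for almost every $\mu$.
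\end{corollary}

The proofs are in Appendix \ref{appD}. These families satisfy the hypotheses of Theorems 1--4 of \cite{Chen}, whose schemes use about $\alpha z^2\vep^{-2}$ observations.

\section{Multistage Sampling}

In \cite{Chen}, stopping is allowed only at sizes $n_1<n_2<\cdots$ such that $\vep^2n_\ell/c_\ell\to1$ uniformly in $\ell$. The positive constants $c_\ell$, written there as $C_\ell\Upsilon_\ell$, satisfy
\[
1<r_1\le c_{\ell+1}/c_\ell\le r_2<\infty .
\]
Let $\cC=\{c_1,c_2,\ldots\}$. Such stages raise the benchmark $\cN$ by at most the factor $r_2$, unless the first stage is already too large. Their effect on the true optimum is unbounded.

\begin{theorem}\label{multi}
(i) For regular families and schemes with $\bn\in\{n_1,n_2,\ldots\}$, both parts of Theorem \ref{main} hold with $V$ replaced by $V_{J(\mu)\cC}$.

(ii) Let $\delta\le1/2$, and let $\cT=\{t_1,t_2,\ldots\}$ with $t_1>0$ and $r_1\le t_{\ell+1}/t_\ell\le r_2$. Then
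\[
\max\Big\{t_1,\ z^2,\ \frac\pi{48}(1-r_1^{-1/2})^2(1+a^2)\Big\}\le V_\cT(a,\delta)\le t_1+r_2(4z^2+8a^2).
\]
\end{theorem}

The rates of Corollary \ref{gamma} are also out of reach, however small the first stage is made.

\begin{theorem}\label{multiirreg}
Suppose that (D) holds at $\mu$. Consider a valid scheme that, for each $\vep$, stops in a deterministic sequence with $n_{\ell+1}\ge r_1n_\ell$, where $r_1>1$ is fixed. Then $\liminf_{\vep\downarrow0}\vep^2\E_\mu\bn>0$.
\end{theorem}

Theorem \ref{multi}(i) is proved in Appendix \ref{appB}, and the remaining statements in Appendix \ref{appE}.

\section{Concluding Remarks}

Among regular families, the efficiency attained in \cite{Chen} is best possible, in the almost-everywhere sense, precisely for natural exponential families. Elsewhere the same estimator and the same intervals can be had with fewer observations, and Theorem \ref{main} says how few. None of this conflicts with the theorems of \cite{Chen}, which compare $\E_\mu\bn$ with $\cN$.

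The improved rules use knowledge of the family. Our limits are taken as $\vep\downarrow0$ with the family and $\delta$ fixed, and we do not estimate how small $\vep$ must be. For nonregular families we have determined orders of magnitude but not constants.

\appendix

\section{Preliminary Results}

The family is assumed regular in this appendix, except in Lemma \ref{few}. Define
\[
B_n[\mu]=\kappa(\mu)\vep\sum_{i\le n}s_\mu(X_i),\qquad
U_n[\mu]=\kappa(\mu)\vep\sum_{i\le n}\{I(\mu)(X_i-\mu)-s_\mu(X_i)\}.
\]
With $t=J(\mu)\vep^2n$, we have
\begin{equation}\label{decomp}
\frac{Y_n-\mu}{\kappa(\mu)\vep}=\frac{B_n[\mu]+U_n[\mu]}t .
\end{equation}

\begin{lemma}\label{cov}
We have $\E_\mu s_\mu(X_1)=0$ and $\E_\mu[(X_1-\mu)s_\mu(X_1)]=1$. Hence $\nu I\ge1$, and $B_n[\mu]$ and $U_n[\mu]$ are centered and uncorrelated, with variances $t$ and $a^2t$. For $\mu$ in a compact set, the $P_\mu$-laws of $(X_1-\mu)^2$ and $s_\mu^2(X_1)$ are uniformly integrable.
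\end{lemma}

\begin{proof}
As $\mu'\to\mu$, the function $(x-\mu)\sqrt{p_{\mu'}}$ tends to $(x-\mu)\sqrt{p_\mu}$ in $L^2$ on bounded sets. The norms converge by (R2), so the convergence holds in $L^2$. Now let $\mu'\to\mu$ in
\[
1=\int(x-\mu)(\sqrt{p_{\mu'}}+\sqrt{p_\mu})\,\frac{\sqrt{p_{\mu'}}-\sqrt{p_\mu}}{\mu'-\mu}.
\]
This gives the second identity. The first follows in the same way, with $1$ in place of $x-\mu$.

Let $\mu_j\to\mu$, $x_j\to\infty$ and $E_j=\{|s_{\mu_j}|>x_j\}$. Then $P_{\mu_j}(E_j)\to0$, and so $P_\mu(E_j)\to0$. Since $s^2_{\mu_j}p_{\mu_j}\to s_\mu^2p_\mu$ in $L^1$, we get $\int_{E_j}s_{\mu_j}^2p_{\mu_j}\to0$. The argument for $(x-\mu)^2$ is the same.
\end{proof}

\begin{lemma}\label{lan}
Let $\mu'=\mu+h\vep$, $g=h/\kappa(\mu)$, $N=\lceil C\vep^{-2}\rceil$ with $C$ fixed, and $L_n=\prod_{i\le n}(p_{\mu'}/p_\mu)(X_i)$. Then
\[
\max_{n\le N}\big|\ln L_n-gB_n[\mu]+\tfrac12g^2J(\mu)\vep^2n\big|\to0,\qquad
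\max_{n\le N}\big|U_n[\mu']-U_n[\mu]\big|\to0
\]
in $\Pr_\mu$-probability, uniformly for bounded $h$ and $\mu$ in compact sets. Moreover, $P_{\mu'}^N$ is contiguous to $P_\mu^N$.
\end{lemma}

\begin{proof}
We use uniform local asymptotic normality \cite[Proposition 2.1.2]{BKRW}. Under (R1) and $I>0$, it states that
\[
\sum_{i\le N}\Big\{\ln\frac{p_{\mu'}}{p_\mu}(X_i)-h\vep s_\mu(X_i)+\tfrac12h^2\vep^2I(\mu)\Big\}
\quad\text{and}\quad
\sum_{i\le N}\{\vep s_{\mu'}(X_i)-\vep s_\mu(X_i)+h\vep^2I(\mu)\}
\]
tend to zero in probability, with the stated uniformity. Contiguity follows by Le Cam's first lemma.

For partial sums $Z_n$ of i.i.d.\ variables, $\Pr\{\max_{n\le N}|Z_n|>x\}\le9\Pr\{|Z_N|>x/30\}$ \cite{MS}. So the maximal partial sums of both displayed sums tend to zero. (Infinite terms occur with vanishing probability and may be replaced by $0$.) This proves the first assertion.

In the second assertion, the drift $-nh\vep^2I$ of the score sum cancels that of $\vep I\sum_{i\le n}(X_i-\mu')$. The remaining terms vanish because $I$ and $\kappa$ are continuous and the maximal partial sums of $\vep s_\mu(X_i)$ and $\vep(X_i-\mu)$ are bounded in probability.
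\end{proof}

\begin{lemma}\label{few}
Let $M$ be uniform on a Borel set $A$ of positive measure that is relatively compact in $\Theta$, and let the observations have law $P_M$ given $M$. Suppose that $\|\sqrt{p_{\mu+h}}-\sqrt{p_\mu}\|_2^2\le C|h|^\alpha$ for $\mu\in A$ and small $h$. For each $D>0$ there is a function $\omega$ with $\omega(0+)=0$ such that all estimators $\widehat\theta$, possibly randomized, based on $\lfloor\eta\vep^{-\alpha}\rfloor$ observations satisfy
\[
\limsup_{\vep\downarrow0}\Pr\{|\widehat\theta-M|\le D\vep\}\le\omega(\eta).
\]
\end{lemma}

\begin{proof}
Let $q(\mu)=\Pr_\mu\{|\widehat\theta-\mu|\le D\vep\}$ and $\mu_j=\mu+3Dj\vep$ for $1\le j\le k$. The events $\{|\widehat\theta-\mu_j|\le D\vep\}$ are disjoint. The laws of the sample under $\mu_j$ and $\mu$ differ in total variation by at most $d=(C\eta(3Dk)^\alpha)^{1/2}$. Hence $\sum_jq(\mu_j)\le1+kd$. Average over $\mu\in A$ and use the fact that the measure of $A\triangle(A+h)$ tends to $0$ with $h$. The upper limit is then at most $1/k+d$. Let $\omega(\eta)$ be the infimum of this bound over $k$.
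\end{proof}

To treat both kinds of sampling together, let $\cC=[0,\infty)$ in the fully sequential case, and put
\[
v(\mu)=V_{J(\mu)\cC}(a(\mu),\delta).
\]
A \emph{simple rule} consists of positive points $u_1<\cdots<u_k$ of $\cC$ and continuous functions $q_j:\R\to[0,1]$ with $q_k\equiv1$. At the parameter $\mu$ it is applied to a Brownian motion $U$ with variance $a^2(\mu)$. Having reached $t_j=J(\mu)u_j$, it stops with probability $q_j(U_{t_j})$. Its cost $\E T$ and its coverage $\E G(T,U_T)$ are continuous functions of $\mu$.

\begin{lemma}\label{simple}
For each $\mu$ and $\gamma>0$, some simple rule has coverage greater than $1-\delta$ and cost less than $v(\mu)+\gamma$ at $\mu$. Consequently $v$ is upper semicontinuous.
\end{lemma}

\begin{proof}
A large constant time is feasible in (\ref{defV}), and two rules can be mixed by an initial coin toss. So $V_\cT(a,\cdot)$ is finite and convex on $(0,1)$, and hence continuous. Therefore some stopping time $T$ satisfies both strict inequalities.

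In the fully sequential case, round $T$ up to a fine positive grid. In both cases, truncate it at a large permitted time. The inequalities persist because $G$ is bounded and continuous. Now $T$ takes finitely many values $t_1<\cdots<t_k$.

Set $q_j(u)=\Pr\{T=t_j\mid T\ge t_j,\ U_{t_j}=u\}$. Each increment of $U$ is independent of the past. By induction on $j$, the rule defined by these functions gives the same law of $(T,U_T)$. Finally, approximate each $q_j$ by continuous functions in $L^1$ of the law of $U_{t_j}$.
\end{proof}

\section{Proof of Theorem \ref{main} and Theorem \ref{multi}(i)}\label{appB}

\subsection{Proof of the Lower Bound}

Suppose the bound fails for a valid scheme. Then there are $\gamma>0$, a relatively compact Borel set $A\subset\Theta$ of positive measure, and a sequence $\vep\downarrow0$ (a tail of $1/k$) along which
\begin{equation}\label{contra}
J(\mu)\vep^2\E_\mu\bn\le v(\mu)-\gamma\qquad\text{for all }\mu\in A.
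\end{equation}
Let $M$ be uniform on $A$, and sample from $P_M$. Put $T^\vep=J(M)\vep^2\bn$. Let $B^\vep$ and $U^\vep$ be the polygonal paths with values $B_n[M]$ and $U_n[M]$ at the times $J(M)\vep^2n$.

Since $v$ is bounded on $A$, the variables $T^\vep$ are tight. By Lemma \ref{cov} and Donsker's theorem at each $\mu$, along a subsequence,
\[
(M,B^\vep,U^\vep,T^\vep)\Rightarrow(M,B,U,T),
\]
where paths carry the locally uniform topology. Given $M$, the processes $B$ and $U$ are independent Brownian motions with variances $1$ and $a^2(M)$.

The law of $M$ does not depend on $\vep$. So test functions may be multiplied by any bounded measurable function of $M$, by approximation in $L^1$. In particular, the convergence persists after conditioning on $M\in A'$, for any Borel set $A'\subseteq A$ of positive measure.

\medskip
\emph{Step 1: given $M$, the pair $(U,T)$ is of the type allowed in (\ref{defV}).}
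The assumption on the stage sizes gives $T\in J(M)\cC$ almost surely.

Fix $u<u'$. Let $F_1$ be a bounded continuous function of $(U^\vep_{\cdot\wedge u},T^\vep\wedge u)$, and let $F_2$ be one of $U^\vep_{u'+\cdot}-U^\vep_{u'}$. Because $\bn$ is a stopping time, these are independent given $M$ when $\vep$ is small. Also, $\E[F_2\mid M]$ converges pointwise and boundedly to its Brownian value. Thus, for bounded measurable $\varphi$, the identity
\[
\E[\varphi(M)F_1F_2]=\E\big[\varphi(M)F_1\,\E[F_2\mid M]\big]
\]
passes to the limit. Use countably many $u,u',F_1,F_2$ and the continuity of paths. It follows that, for almost every value of $M$, the process $U$ is a Brownian motion in the filtration $\bigcap_{u>t}\sigma(U_{\cdot\wedge u},T\wedge u)$. In this filtration $T$ is a stopping time.

\medskip
\emph{Step 2: given $(M,T,U_T)$, the variable $B_T$ is normal with mean $0$ and variance $T$.}
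Fix $h\in\R$ and a continuous function $F$ with compact support in $[0,\infty)\times\R$. Put
\[
F_\vep[\mu]=F(J(\mu)\vep^2\bn,\,U_\bn[\mu]),\qquad q_\vep(\mu)=\E_\mu F_\vep[\mu].
\]
The functions $q_\vep$ are uniformly bounded, and the measure of $A\triangle(A+h\vep)$ tends to zero. Hence
\begin{equation}\label{shift}
\lim\E\,q_\vep(M+h\vep)=\lim\E\,q_\vep(M)=\E F(T,U_T).
\end{equation}

We compute the left side in a second way. Take $N=\lceil C\vep^{-2}\rceil$, with $C$ so large that $F_\vep[\mu+h\vep]=0$ whenever $\bn>N$ and $\mu\in A$. The stopping rule does not depend on the parameter. By a change of measure and contiguity,
\[
q_\vep(\mu+h\vep)=\E_\mu\big[F_\vep[\mu+h\vep]\,L_{\bn\wedge N}\big]+o(1),
\]
with a bounded error term. Furthermore,
\[
\E_\mu[L_{\bn\wedge N};\,L_{\bn\wedge N}>x]\le{\Pr}_{\mu+h\vep}\Big\{\max_{n\le N}L_n>x\Big\}.
\]
By Lemma \ref{lan}, the maximum is bounded in $\Pr_\mu$-probability. By contiguity, the upper limit of the right side therefore tends to $0$ as $x\to\infty$. After averaging over $A$, this shows that $L_{\bn\wedge N}$ is asymptotically uniformly integrable. The two approximations of Lemma \ref{lan} now give
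\[
\lim\E\,q_\vep(M+h\vep)=\E\big[F(T,U_T)\exp(gB_T-g^2T/2)\big],\qquad g=h/\kappa(M).
\]
Compare this with (\ref{shift}), and repeat the argument with every $A'$ in place of $A$. We obtain
\[
\E[\exp(gB_T)\mid M,T,U_T]=\exp(g^2T/2)
\]
almost surely, simultaneously for all rational $h$. This identifies the conditional law.

\medskip
\emph{Step 3: the coverage constraint.}
By validity and Fatou's lemma, $\liminf\Pr\{M\in\bI\}\ge1-\delta$. By (\ref{sandwich}) and (\ref{decomp}), outside an event of vanishing probability, $M\in\bI$ implies
\[
|B^\vep_{T^\vep}+U^\vep_{T^\vep}|\le(1+\eta)T^\vep .
\]
Condition (R1) gives the hypothesis of Lemma \ref{few} with $\alpha=2$. Apply that lemma to the sample mean at the time $\bn\wedge\lfloor\eta\vep^{-2}/\inf_AJ\rfloor$, with $D=2\sup_A\kappa$. It shows that $\limsup\Pr\{M\in\bI,\ T^\vep<\eta\}$ tends to $0$ with $\eta$. Apply the portmanteau theorem on $\{T^\vep\ge\eta\}$ and let $\eta\downarrow0$. Then
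\[
1-\delta\le\Pr\{T>0,\ |B_T+U_T|\le T\}=\E G(T,U_T),
\]
where the equality comes from Step 2. The same holds for each $A'$, so $\E[G(T,U_T)\mid M]\ge1-\delta$ almost surely.

By Step 1 and (\ref{defV}), $\E[T\mid M]\ge v(M)$. But (\ref{contra}) and Fatou's lemma give $\E T\le\E v(M)-\gamma$, a contradiction. \qed

\subsection{Construction of the Optimal Scheme}

Fix a compact interval $K\subset\Theta$ and $\gamma>0$. By Lemma \ref{simple}, we can cover $K$ by finitely many open intervals $O_i$, with centers $\mu_i\in K$ and radii at most $\gamma$, each carrying a simple rule. Throughout $O_i$, the $i$th rule has coverage greater than $1-\delta$ and cost less than $v(\mu_i)+\gamma$. Choose continuous weights $w_i:\R\to[0,1]$ with sum $1$ such that $w_i=0$ on $K\setminus O_i$.

We draw the randomness needed by these rules from the data. Let $m=\lceil1/\vep\rceil$ and
\[
\zeta_j=\Phi\Big((2m\,\nu(Y_{4m}))^{-1/2}\sum_{i=2m(j-1)+1}^{2mj}(-1)^iX_i\Big),\qquad j=1,2.
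\]
Following Le Cam's discretization method, put $\widehat U_n=U_n[\vep\lfloor Y_n/\vep\rfloor]$. A statistic is set to $0$ if the parameter value inserted in it lies outside $\Theta$.

The scheme is as follows. Use $\zeta_1$ to select a rule, by cutting $[0,1]$ into intervals of lengths $w_i(Y_{4m})$. If the selected rule has points $u_1,\ldots,u_k$, inspect the data at the sizes $N_j=\lceil u_j\vep^{-2}\rceil$, or at the corresponding stage sizes. Stop at the first $N_j$ for which
\[
\prod_{l\le j}\big(1-q_l(\widehat U_{N_l})\big)\le\zeta_2 .
\]
For small $\vep$ we have $4m<N_1$, so this is a stopping time. It is bounded by a constant times $\vep^{-2}$.

Let $\mu_\vep\to\mu$ in $K$, and work under $P_{\mu_\vep}$. With probability arbitrarily close to $1$, the point $\vep\lfloor Y_{N_j}/\vep\rfloor$ is one of a bounded number of deterministic points within $O(\vep)$ of $\mu_\vep$. So Lemma \ref{lan} gives $\widehat U_{N_j}-U_{N_j}[\mu_\vep]\to0$ in probability. Also $Y_{4m}\to\mu$ in probability, and the first $4m$ observations contribute negligibly to $B_{N_j}[\mu_\vep]$ and $U_{N_j}[\mu_\vep]$.

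Lemma \ref{cov} supplies the Lindeberg condition. Hence $\zeta_1$, $\zeta_2$ and the values of $B_n[\mu_\vep]$ and $\widehat U_n$ at all inspection sizes converge jointly in law. The limits are two uniform variables and the values of two Brownian motions with variances $1$ and $a^2(\mu)$, all four being independent. The selected rule and the stopping index are almost surely continuous functions of these limits.

Thus $J(\mu_\vep)\vep^2\E_{\mu_\vep}\bn$ tends to the $w_i(\mu)$-average of the costs. By (\ref{sandwich}) and (\ref{decomp}), the lower limit of the coverage probability is at least the same average of the coverages, which exceeds $1-\delta$. By compactness, there is $\vep(K,\gamma)>0$ such that
\[
{\Pr}_\mu\{\mu\in\bI\}\ge1-\delta,\qquad J(\mu)\vep^2\E_\mu\bn\le\sup_{\mu'\in K,\ |\mu'-\mu|\le\gamma}v(\mu')+2\gamma
\]
for all $\mu\in K$ and $\vep\le\vep(K,\gamma)$.

Choose $K_j\uparrow\Theta$, $\gamma_j\downarrow0$, and $\vep_j\downarrow0$ with $\vep_j\le\vep(K_j,\gamma_j)$. Use the $j$th scheme when $\vep_{j+1}<\vep\le\vep_j$. Since $v$ is upper semicontinuous, the resulting scheme has all the asserted properties. \qed

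\section{Proof of Theorem \ref{value} and Corollary \ref{nef}}\label{appC}

We use two elementary facts. First,
\[
H_a(t):=\E G(t,aW_t)=2\Phi\big(\sqrt{t/(1+a^2)}\big)-1 .
\]
Second, by time inversion, $\sup\{t:W_t\ge\lambda t\}$ has the law of $\xi^2/\lambda^2$. Therefore
\begin{equation}\label{last}
\E\Lambda_a\le8a^2,\qquad\text{where }\Lambda_a=\sup\{t:a|W_t|\ge t/2\}.
\end{equation}

\subsection{Proof of Part (i) and of Corollary \ref{nef}}

We have $G(t,u)\le H_0(t)$, and $H_0$ is increasing and concave. Jensen's inequality gives $V\ge z^2$. The constant time $t^*=(1+a^2)z^2$ is feasible, which settles the case $a=0$.

Let $a>0$ and $D=(\partial_t+\frac12a^2\partial_u^2)G$. For $t$ near $t^*$, this function is bounded and continuous, and it tends to $0$ as $|u|\to\infty$. By It\^o's formula, $\E D(t^*,U_{t^*})=H_a'(t^*)=:d>0$. So $D(t^*,U_{t^*})$ is not constant. The set $O=\{u:D(t^*,u)>d\}$ therefore satisfies
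\[
p:=\Pr\{U_{t^*}\in O\}>0,\qquad\gamma:=\E[D(t^*,U_{t^*});\,U_{t^*}\in O]-pd>0 .
\]
For small $h>0$, stop at $t^*-ph$ unless $U$ is then in $O$, in which case continue for a further time $h$. The mean is $t^*+o(h)$. By It\^o's formula, the coverage is
\[
H_a(t^*-ph)+h(pd+\gamma)+o(h)=1-\delta+\gamma h+o(h).
\]
Mix this rule with $T=0$ so that the coverage becomes $1-\delta$. The mean is then $t^*(1-\gamma h/(1-\delta))+o(h)$, which is less than $t^*$.

For the corollary, note that $a(\mu)=0$ exactly when $s_\mu(x)=(x-\mu)/\nu(\mu)$ almost surely under $P_\mu$. This holds in a natural exponential family. The converse is classical \cite{Wi}, and in our setting it is seen as follows. If $a\equiv0$, then on every bounded set of $x$ the $L^2$-valued function
\[
\mu\mapsto\sqrt{p_\mu(x)}\,\exp\Big(-\frac12\int_{\mu_0}^\mu\frac{x-u}{\nu(u)}\,du\Big)
\]
has derivative zero. So the family is natural exponential. In any other regular family, the open set $\{a>0\}$ is nonempty. Now apply Theorem \ref{main} and part (i). \qed

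\subsection{Proof of Part (ii)}

The case $a=0$ of (ii) and (iii) follows from (i), so let $a>0$. Put $b=a/z$, and rescale by writing $T=z^2S$ and $U_{z^2s}=azW_s$. Then
\begin{equation}\label{miss}
\overline\Phi(zQ)\le1-G(T,U_T)\le2\overline\Phi(zQ),\qquad Q=\frac{S-b|W_S|}{\sqrt S},
\end{equation}
with $Q=-\infty$ when $S=0$. The choice $S=\tau(b)$ has $Q=1$, so $V\le z^2f(b)$.

The time $\tau=\tau(b)$ is at most $\max\{4,\Lambda_b\}$, so it is integrable. The path $W$ keeps its sign on $[1,\tau)$, and Wald's identity gives $\E|W_\tau|=\beta$. Hence $\E\tau-\E\sqrt\tau=\beta b$. Since $1\le\E\sqrt\tau\le\sqrt f\le(1+f)/2$, we obtain $1+\beta b\le f(b)\le1+2\beta b$, and $f(b)\sim\beta b$ as $b\to\infty$.

For the second bound, return to the original time scale, with $U=aW$. Put
\[
t_0=[\Phi^{-1}(1-\delta/4)]^2,\qquad x=\E|W_{t_0}|=\beta\sqrt{t_0},\qquad L=2x/\delta .
\]
Stop at the first $t\ge t_0$ with $|W_t|\notin(0,L)$. The gambler's ruin formulas give $\Pr\{W_T\ne0\}\le x/L=\delta/2$ and $\E T\le t_0+xL=t_0(1+4/(\pi\delta))$. Since $G(T,0)\ge1-\delta/2$, this time is feasible. \qed

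\subsection{Proof of Part (iii)}

The formula $\psi(u)=\int_0^1y(u+y)^{-1}dy$ shows that $\psi$ decreases, that $u\psi(u)$ increases, and that $\frac12\le(1+u)\psi(u)\le1$. Define
\[
\Xi(x,\lambda,p)=\frac x\lambda\,\psi\Big(\frac p{2\lambda x}\Big)=\frac x\lambda-\frac p{2\lambda^2}\ln\Big(1+\frac{2\lambda x}p\Big).
\]
Then $\Xi$ increases in $x$. Multiplying its arguments by factors $1+O(\eta)$ multiplies it by $1+O(\eta)$, uniformly in the arguments.

\begin{lemma}\label{drift}
Let $R$ be a Brownian motion with unit variance and drift $-\lambda<0$, started at a random $R_0\ge0$ with mean $x\in(0,\infty)$. Let $p\in(0,1)$.

(a) If $\rho$ is an integrable stopping time, no later than the first zero of $R$, with $\Pr\{R_\rho>0\}\le p$, then
\[
\E\rho\ge\Xi(x,\lambda,p)-\E[R_0^2e^{2\lambda R_0}].
\]

(b) If $R_0>0$ almost surely, some such $\rho$ has $\E\rho\le\Xi(x,\lambda,p)$.
\end{lemma}

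\begin{proof}
(a) We may assume that $\E[R_0^2e^{2\lambda R_0}]<\infty$. Wald's identity gives $\lambda\E\rho=x-\E R_\rho$. Since $e^{2\lambda R}$ is a positive martingale,
\[
\E[e^{2\lambda R_\rho}-1]\le y:=\E[e^{2\lambda R_0}-1].
\]
Apply Jensen's inequality on $\{R_\rho>0\}$, and note that $p\ln(1+y/p)$ increases in $p$. This gives $2\lambda\E R_\rho\le p\ln(1+y/p)$. The right side is increasing and $1$-Lipschitz in $y$, and $y\le2\lambda x+2\lambda^2\E[R_0^2e^{2\lambda R_0}]$. The claim follows.

(b) Let $\rho$ be the first time that $R\notin(0,L)$. Then
\[
\Pr\{R_\rho>0\}=\frac{\E[e^{2\lambda(R_0\wedge L)}-1]}{e^{2\lambda L}-1}.
\]
This is continuous in $L$, with limits $1$ at zero and $0$ at infinity. Choose $L$ so that it equals $p$, and put $x_L=\E[R_0\wedge L]$. Then $2\lambda L\ge\ln(1+2\lambda x_L/p)$ and $\lambda\E\rho=x_L-pL$. Hence $\E\rho\le\Xi(x_L,\lambda,p)\le\Xi(x,\lambda,p)$.
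\end{proof}

It suffices to prove (iii) along sequences $\delta\downarrow0$ on which $b$ is bounded or $b\to\infty$. By (\ref{miss}), every feasible $S$ satisfies
\begin{equation}\label{markov}
\Pr\{Q\le c\}\le\frac\delta{\overline\Phi(cz)}\to0\quad\text{for fixed }c<1,\qquad
\Pr\{Q\le-1\}\le\frac\delta{1-\delta/2}.
\end{equation}

\emph{Bounded $b$.} Here the factor $\psi$ tends to $1$, and part (ii) gives the upper bound. For $c>0$, let
\[
\tau_c=\inf\{s\ge c^2:\ b|W_s|\le s-c\sqrt s\}.
\]
By scaling, $\tau_c$ has the law of $c^2\tau(b/c)$. Fix $c\in(0,1)$. Since $\tau(b)$ increases with $b$, these times are uniformly integrable and have mean at least $c^2f(b)$. On $\{Q>c\}$ we have $S\ge\tau_c$. Thus (\ref{markov}) gives $\E S\ge c^2f(b)-o(1)$. Let $c\uparrow1$.

\medskip
\emph{Lower bound when $b\to\infty$.} In this case
\[
f(b)\,\psi(b\delta/(2\beta))\sim\Psi:=\Xi(\beta,1/b,\delta),\qquad\Psi\to\infty .
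\]
Fix a small $\eta>0$ and take a feasible $S$ with finite mean. Put $s_0=1-\eta$, $\lambda=(1+\eta)/b$, $\sigma=\operatorname{sign}W_{s_0}$, and
\[
R_s=\sigma W_{s_0+s}-\lambda(s_0+s)-\frac1{\eta b}.
\]
On $\{S>s_0,\ R_0>0\}$, let $\rho$ be the smaller of $S-s_0$ and the first zero of $R$. Off this event, translate $R$ to start at $0$ and put $\rho=0$.

If $Q>-1$, then $b|W_S|<S+\sqrt S\le(1+\eta)S+1/\eta$, which forces $R_\rho=0$. By (\ref{markov}), $\Pr\{R_\rho>0\}\le\delta/(1-\delta/2)$. Also $0\le R_0\le|W_{s_0}|$. Since $Q\le\sqrt S$, (\ref{markov}) gives $\Pr\{S\le s_0\}\to0$, and so $\E R_0\to\beta\sqrt{s_0}$. Lemma \ref{drift}(a) yields
\[
\E S\ge\E\rho\ge(1-O(\eta)-o(1))\Psi-O(1).
\]

\emph{Upper bound when $b\to\infty$.} Put $c=\Phi^{-1}(1-\eta\delta/2)/z$, which tends to $1$. Take $s_0=c^2$, $\lambda=(1-\eta)/b$, $\sigma=\operatorname{sign}W_{s_0}$, and
\[
R_s=\sigma W_{s_0+s}-\lambda(s_0+s)+\frac{c^2}{\eta b}.
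\]
Then $R_0>0$ and $\E R_0\to\beta$. Take $\rho$ from Lemma \ref{drift}(b) with $p=(1-\eta)\delta$, and let $S=\min\{\tau_c,s_0+\rho\}$.

If $R_\rho=0$, then at $s=s_0+\rho$ we have $b\sigma W_s=(1-\eta)s-c^2/\eta\le s-c\sqrt s$. By continuity, $\tau_c\le s_0+\rho$, and hence $Q\ge c$. By (\ref{miss}), the error probability is at most $p+2\overline\Phi(cz)=\delta$. Finally,
\[
\E S\le c^2+\E\rho\le(1+O(\eta)+o(1))\Psi .
\]
Let $\eta\downarrow0$ in both bounds. \qed

\section{Proof of Theorem \ref{irreg} and Corollary \ref{gamma}}\label{appD}

Put $Z_n=n(Y_n-\mu)$. Gnedenko's local limit theorem \cite[Chapter VII]{Pe} states that, under (D) and finite variance, the density of $Z_n/\sqrt{n\nu}$ converges uniformly to the standard normal density. In particular, the density of $Z_n$ is at most $C_0/\sqrt n$ for all $n\ge k$.

\subsection{Proof of Part (i)}

The density bound gives
\begin{equation}\label{small}
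{\Pr}_\mu\{|Y_n-\mu|\le2\kappa(\mu)\vep\}\le C_1\vep\sqrt n,\qquad n\ge k.
\end{equation}
Condition (D) excludes atoms, so for each $n<k$ this probability tends to zero. By (\ref{sandwich}) and a union bound,
\[
{\Pr}_\mu\{\mu\in\bI,\ \bn\le m\}\le C_1\vep m^{3/2}+o(1).
\]
Take $m=c\vep^{-2/3}$ with $C_1c^{3/2}=(1-\delta)/2$. Validity gives $\Pr_\mu\{\bn>m\}\ge(1-\delta)/2-o(1)$, and the claim follows. \qed

\subsection{Proof of Part (ii)}

\begin{lemma}\label{hit}
There is $c\in(0,1)$ with the following property for all small $\vep$. Let $n_0$ and $N$ be integers with $0\le n_0\le N$ and $\vep^{-2/3}\le N\le\vep^{-2}$. Let $|x|\le\sqrt N$ and $|d|\le\vep/2$. Then
\[
\Pr\{|x+Z_{n-n_0}-nd|<N\vep\ \text{ for some }n\in(2N,3N]\}\ge c .
\]
\end{lemma}

\begin{proof}
Let $K$ count the successful indices $n$, and put $y=\vep N^{3/2}\ge1$. Success at $n$ means that $Z_{n-n_0}$ lies in a certain interval of length $2N\vep$ inside $[-4\sqrt N,4\sqrt N]$. As $N<n-n_0\le3N$, the local limit theorem gives $\E K\ge c_1y$ for a constant $c_1>0$.

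Given the walk up to the index $n$, success at $n+j$ has probability at most $2C_0N\vep/\sqrt j$ when $j\ge k$. Hence $\E K^2\le(1+2k+8C_0y)\E K$. By the Cauchy--Schwarz inequality,
\[
\Pr\{K>0\}\ge\frac{(\E K)^2}{\E K^2}\ge\frac{c_1}{1+2k+8C_0}.\qedhere
\]
\end{proof}

Choose an integer $q$, and then an integer $D\ge3$, such that $(1-c)^q+3q\nu/D\le\delta/2$. Put $N_0=\lceil\max\{m_\vep,\vep^{-2/3}\}\rceil$ and $N_j=D^jN_0$. Stop at the first $n\ge N_0$ with $|Y_n-\widehat\theta|<\vep/2$, or at $3N_q$ if there is no earlier such $n$. Since $m_\vep=o(\vep^{-2})$, we have $N_q\le\vep^{-2}$ for small $\vep$.

For $1\le j\le q$, condition on the first $n_0=3N_{j-1}$ observations. Suppose that $|\widehat\theta-\mu|\le\vep/2$ and $|Z_{n_0}|\le\sqrt{N_j}$. Apply Lemma \ref{hit} with $N=N_j$, $x=Z_{n_0}$ and $d=\widehat\theta-\mu$. With conditional probability at least $c$, some $n\in(2N_j,3N_j]$ has $|Y_n-\widehat\theta|<N_j\vep/n<\vep/2$.

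By Chebyshev's inequality, $\Pr\{|Z_{n_0}|>\sqrt{N_j}\}\le3\nu/D$. Therefore
\[
{\Pr}_\mu\{|Y_\bn-\mu|\ge\vep\}\le\frac\delta2+(1-c)^q+\frac{3q\nu}D\le\delta .
\]
In a location family none of the constants depends on $\mu$. \qed

\subsection{Proof of Corollary \ref{gamma}}

Condition (D) holds with any $k\ge1/\alpha$. For small $\vep$, the estimator $\widehat\theta=\alpha+\min_{i\le m}X_i$ satisfies $\Pr_\mu\{|\widehat\theta-\mu|>\vep/2\}\le\exp(-c_2m\vep^\alpha)$ with $c_2>0$. So Theorem \ref{irreg}(ii) applies with $m_\vep=O(\vep^{-\alpha})$. For $\alpha\le2/3$, the lower bound is Theorem \ref{irreg}(i).

Let $2/3<\alpha<2$. The square root of the gamma density is a multiple of $x^{(\alpha-1)/2}e^{-x/2}$. Hence, for $0<h<1$,
\[
\|\sqrt{p_{\mu+h}}-\sqrt{p_\mu}\|_2^2\le C\int_0^{2h}x^{\alpha-1}dx+Ch^2\int_h^\infty(x^{\alpha-3}+x^{\alpha-1})e^{-x}dx=O(h^\alpha).
\]
Suppose that $\vep^\alpha\E_\mu\bn\to0$ along $\vep=1/j$ on a bounded Borel set $A$ of positive measure. For $M$ uniform on $A$ and each $\eta>0$, we then have $\Pr\{\bn>\eta\vep^{-\alpha}\}\to0$. Lemma \ref{few} gives $\limsup\Pr\{M\in\bI\}\le\omega(\eta)$. For small $\eta$ this contradicts validity. \qed

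\section{Proof of Theorem \ref{multi}(ii) and Theorem \ref{multiirreg}}\label{appE}

Clearly $V_\cT\ge t_1$ and $V_\cT\ge V\ge z^2$. For feasible $T$ and $t>0$,
\[
\E[G(T,U_T);\,T\le t]\le\sum_{t_\ell\le t}H_a(t_\ell)\le k\sqrt t,\qquad
k=\frac\beta{(1-r_1^{-1/2})\sqrt{1+a^2}} .
\]
So $\Pr\{T>t\}\ge\frac12-k\sqrt t$. Integration gives $\E T\ge1/(24k^2)$, which is the third lower bound.

For the upper bound, stop at the first $t_\ell\ge4z^2$ with $|U_{t_\ell}|\le t_\ell/2$. Then $(T-|U_T|)/\sqrt T\ge z$, so $T$ is feasible. Moreover, $T\le\max\{t_1,\,4r_2z^2,\,r_2\Lambda_a\}$. Together with (\ref{last}), this proves Theorem \ref{multi}(ii).

For Theorem \ref{multiirreg}, sum (\ref{small}) over the stage sizes not exceeding $m$. This gives
\[
{\Pr}_\mu\{\mu\in\bI,\ \bn\le m\}\le\frac{C_1\vep\sqrt m}{1-r_1^{-1/2}}+o(1).
\]
Take $m=c\vep^{-2}$ with $c$ small. Validity gives $\Pr_\mu\{\bn>m\}\ge(1-\delta)/2-o(1)$, and the theorem follows. \qed

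\begin{thebibliography}{99}

\bibitem{BKRW} P. J. Bickel, C. A. J. Klaassen, Y. Ritov and J. A. Wellner, \emph{Efficient and Adaptive Estimation for Semiparametric Models}, Johns Hopkins University Press, 1993.

\bibitem{Chen} X. Chen, ``Asymptotically optimal sequential estimation of the mean based on inclusion principle,'' arXiv:1306.2290, 2013.

\bibitem{CR} Y. S. Chow and H. Robbins, ``On the asymptotic theory of fixed-width sequential confidence intervals for the mean,'' \emph{Ann. Math. Statist.} 36, 457--462, 1965.

\bibitem{DBJ} V. Deep, A. Bassamboo and S. Juneja, ``Asymptotic optimality theory of confidence intervals of the mean,'' arXiv:2501.19126, 2025.

\bibitem{Fu} W. A. Fuller, ``Some design properties of a rejective sampling procedure,'' \emph{Biometrika} 96, 933--944, 2009.

\bibitem{Gr} P. Grambsch, ``Sequential sampling based on the observed Fisher information to guarantee the accuracy of the maximum likelihood estimator,'' \emph{Ann. Statist.} 11, 68--77, 1983.

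\bibitem{Khan} R. A. Khan, ``A general method of determining fixed-width confidence intervals,'' \emph{Ann. Math. Statist.} 40, 704--709, 1969.

\bibitem{MS} S. J. Montgomery-Smith, ``Comparison of sums of independent identically distributed random vectors,'' \emph{Probab. Math. Statist.} 14, 281--285, 1993.

\bibitem{MR} K. L. Morgan and D. B. Rubin, ``Rerandomization to improve covariate balance in experiments,'' \emph{Ann. Statist.} 40, 1263--1282, 2012.

\bibitem{Pe} V. V. Petrov, \emph{Sums of Independent Random Variables}, Springer, 1975.

\bibitem{SW} C. Stein and A. Wald, ``Sequential confidence intervals for the mean of a normal distribution with known variance,'' \emph{Ann. Math. Statist.} 18, 427--433, 1947.

\bibitem{vdV} A. W. van der Vaart, \emph{Asymptotic Statistics}, Cambridge University Press, 1998.

\bibitem{Wi} R. A. Wijsman, ``On the attainment of the Cram\'er--Rao lower bound,'' \emph{Ann. Statist.} 1, 538--542, 1973.

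\bibitem{Wo} M. Woodroofe, ``Asymptotic local minimaxity in sequential point estimation,'' \emph{Ann. Statist.} 13, 676--688, 1985.

\bibitem{WK} J. Wu and R. Kawai, ``Stopping rules for Monte Carlo methods: a review,'' arXiv:2510.22688, 2025.

\bibitem{YMM} T. Yaacoub, G. V. Moustakides and Y. Mei, ``Optimal stopping for interval estimation in Bernoulli trials,'' arXiv:1711.06912, 2017.

\end{thebibliography}

\end{document}
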